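# Exactly Optimal Slot Assignment for Rapidly Sampled Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an observable network of $N$ linear systems with nonsingular process noise. Its sensors share a channel that carries one noisy sample per slot of length $h$, and the information in a sample is proportional to $h$. We seek schedules that minimize the long-run average estimation error. As $h\to0$ only the sampling frequencies matter. We study the optimal *order* of the samples for small positive $h$, with no restriction on the state dimension or the coupling. First, for every positive rational vector of frequencies and all $h$ below a threshold depending on it, the problem reduces without loss to the closed walks of a finite graph that does not depend on $h$. When this graph consists of disjoint cycles, one of them is exactly optimal. Second, for two sensors and a reduced frequency $a/r$ in a compact subinterval of $(0,1)$, the Christoffel word is exactly optimal among all schedules of that frequency whenever its period $rh$ is below a constant. The bound on the period cannot be removed. As a consequence, in any smooth one-parameter family of two-sensor networks whose limiting optimal frequency takes two distinct interior values, a Christoffel word solves the unconstrained problem on a set of parameters whose measure stays bounded below as $h\to0$.

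## I. Introduction

A network manager must estimate the states of $N$ interconnected systems, but can hear from only one sensor at a time. The manager has to decide how often each sensor reports, and in which order. This paper is mainly about the second decision.

We use the network model of Chen, Belabbas and Başar [1]:

$$d\xi_i=\Big(A_i\xi_i+\epsilon\sum_{j\ne i}A_{ij}\xi_j\Big)dt+G_i\,d\mathbf w_i,\qquad \mathbf y_i(kh)=\sqrt h\,c_i^\top\xi_i(kh)+\mathbf v_i(k).\tag{1}$$

The standard Brownian motions $\mathbf w_i$, the standard normal vectors $\mathbf v_i(k)$ and the Gaussian initial state are independent. We do not assume that $\epsilon$ is small.

A **schedule** is a sequence $u=(u_1,u_2,\dots)$ in $\{1,\dots,N\}$, not necessarily periodic. At time $kh$ the manager receives the sample of sensor $u_k$. The cost $J(u)$ is the long-run time average of the mean squared error of the Kalman filter. As in [1], minimizing it involves two problems:

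- P1) Which fraction of the slots should each sensor receive?
- P2) Given these fractions, which slots should it receive?

It is shown in [1] that, as the scheduling period tends to zero, the order ceases to matter and P1 becomes a strictly convex program for weak coupling. This leaves P2 open at every positive slot length. (The error is evaluated once per period in [1], whereas we average it over time. The two costs have the same limit.)

Sensor scheduling goes back to Meier, Peschon and Dressler [2]. Over an infinite horizon, periodic schedules approximate the optimal cost arbitrarily well [3], [4]. For independent plants, Le Ny, Feron and Dahleh [5] derive a convex lower bound and approach it by fast switching. These results do not identify an optimal schedule.

The exact solutions that we know of need special structure. In [6], [7] the systems are independent and the sensors send local estimates, and in [8] a sample reveals the whole state. In these models every transmission resets an error covariance. Without resets, Dance and Silander [9] solve the discounted problem for a *scalar* state, and the optimal observations follow evenly spread, or mechanical, words. Such words are also optimal in lattice gases [10] and in queueing [11], [12], because of convexity or multimodularity. Those arguments give optimality at every frequency, which is false for our cost (Example 1).

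We obtain exact results for coupled vector systems without resets or positivity conditions. Theorem 1 treats $N$ sensors and a fixed rational allocation. For small $h$, optimal schedules must follow the words that minimize a quadratic measure of unevenness, which is a centered and coupled version of the objective of just-in-time level scheduling [13], [14]. For example, a round robin is exactly optimal for symmetric, weakly coupled networks at high rates.

Theorem 2 treats two sensors and is uniform in the number $r$ of slots per period, up to $r$ of order $1/h$. This range is best possible up to a constant. It is also what is needed to solve P1 and P2 together for a fraction of networks that does not vanish with $h$ (Corollary 2).

Both proofs construct a storage function, or sub-action, a standard device in ergodic optimization [15]. The difficulty is that the filter remembers about $1/h$ slots. We attach a storage function to each phase of the candidate schedule, add a quadratic penalty of size $1/h$, and take the minimum over the phases. Section II rewrites the cost, and Sections III and IV prove the two theorems.

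**Definitions and notations.** An **allocation** is a vector $p\in\mathbb R^N$ with positive entries summing to one. A schedule has allocation $p$ if its empirical frequencies converge to $p$. A finite word is identified with the schedule that repeats it. We write $e_i$ for the standard basis vectors, $\operatorname{osc}\nu=\max_i\nu_i-\min_i\nu_i$, and $t_\pm=\max(\pm t,0)$. The positive constants $c$ and $C$ may change from line to line, and never depend on $h$ or on the schedule.

## II. Problem Formulation

### A. The optimal assignment problem

Let $A$ be the drift matrix of the network and $W=\operatorname{diag}(G_iG_i^\top)$. Let $S_i$ have $c_ic_i^\top$ as its $i$-th diagonal block and zeros elsewhere, and put $S(p)=\sum_ip_iS_i$. The following is assumed throughout.

**Assumption 1.** $W>0$, the pair $(A,\sum_iS_i)$ is observable, and $S_1,\dots,S_N$ are affinely independent.

In (1) the last condition holds whenever all $c_i\neq0$. The theorems use no other property of the matrices $S_i\ge0$.

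Let $\Sigma(t)$ be the error covariance, with $\Sigma(0)>0$ arbitrary. The information matrix $Y=\Sigma^{-1}$ jumps by $hS_{u_k}$ at time $kh$, and between samples it obeys

$$\dot Y=-F(Y),\qquad F(Y):=A^\top Y+YA+YWY.$$

We allow a price $\nu_i$ for using sensor $i$, and define

$$J_\nu(u):=\limsup_{n\to\infty}\Big[\frac1{nh}\int_0^{nh}\operatorname{tr}\Sigma(t)\,dt+\frac1n\sum_{k=1}^n\nu_{u_k}\Big],\qquad J:=J_0 .$$

If a schedule with allocation $\alpha$ minimizes $J_\nu$ for some $\nu$, then it solves P2 for $\alpha$. If $\nu=0$, it solves P1 and P2 together.

For an allocation $p$, let $\bar Y(p)$ be the positive definite solution of the algebraic Riccati equation $F(Y)=S(p)$. The limiting cost of [1] is $\eta(p):=\operatorname{tr}\bar Y(p)^{-1}$.

### B. The small $h$ asymptotic

Fix $p$, and write $S=S(p)$, $\bar Y=\bar Y(p)$, $\bar\Sigma=\bar Y^{-1}$ and $\bar A=A+W\bar Y$. Since $\bar A^\top\bar Y+\bar Y\bar A=S+\bar YW\bar Y>0$, the matrix $-\bar A$ is Hurwitz. Define an operator $\mathcal L$ on symmetric matrices and a matrix $\Lambda>0$ by

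$$\mathcal LZ=\bar A^\top Z+Z\bar A,\qquad \bar A\Lambda+\Lambda\bar A^\top=\bar\Sigma^2 .$$

For $Y=\bar Y+Z>0$ we have $F(Y)=S+\mathcal LZ+ZWZ$ and $Y^{-1}=\bar\Sigma-\bar\Sigma Z\bar\Sigma+\bar\Sigma ZY^{-1}Z\bar\Sigma$. Hence

$$\operatorname{tr}Y^{-1}+\operatorname{tr}\big(\Lambda(F(Y)-S)\big)=\eta(p)+B(Z),\tag{2}$$

where $B(Z):=\operatorname{tr}(\bar\Sigma ZY^{-1}Z\bar\Sigma)+\operatorname{tr}(\Lambda ZWZ)$. This is the convexity argument of [5] with its remainder kept. Taking $Y=\bar Y(p')$ shows that $\partial_i\eta(p)=-\operatorname{tr}(\Lambda S_i)$ and that $\eta$ is strictly convex on allocations.

We equip the symmetric matrices with the inner product whose squared norm is the quadratic part of $B$:

$$|Z|^2:=\operatorname{tr}(\bar\Sigma Z\bar\Sigma Z\bar\Sigma)+\operatorname{tr}(\Lambda ZWZ).\tag{3}$$

Put $v_i:=S_i-S$. Define the **state** $x_k$ by $Y(kh^+)=\bar Y+h(x_k+S/2)$. By affine independence, there is a unique $\lambda$ in the span of the $v_i$ with

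$$h^2\langle\lambda,v_i\rangle=(\nu+\nabla\eta(p))^\top(e_i-p),\qquad i=1,\dots,N.\tag{4}$$

It satisfies $|\lambda|\le Ch^{-2}\operatorname{osc}(\nu+\nabla\eta(p))$.

In the next two propositions, $h$ is small and the constants are uniform over compact sets of allocations and of networks.

**Proposition 1.** *There are maps $T$ and $b$ for which the following hold.*

1) *We have $x_{k+1}=T(x_k)+v_{u_{k+1}}$ and*
$$J_\nu(u)=\eta(p)+\nu^\top p+\frac{h^2|S|^2}{12}+h^2\limsup_{n\to\infty}\frac1n\sum_{k<n}\big[b(x_k)+\langle\lambda,v_{u_{k+1}}\rangle\big].\tag{5}$$

2) *Every trajectory eventually stays in a set of **admissible** states, which contains any given bounded set for small $h$. On this set,*
$$|x|\le C/h,\qquad T(x)=x-h\mathcal Lx+O(h^2(1+|x|^2)),\qquad b(x)\ge c|x|^2-C.$$

3) *On bounded sets, $T(x)=x-h\mathcal Lx+O(h^2)$ and $b(x)=|x|^2+O(h)$. These expansions may be differentiated in $x$ and in the network data.*

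A **path** is a sequence of symmetric matrices whose increments belong to $\{v_1,\dots,v_N\}$. A word $w$ with allocation $p$ has a unique periodic path with $z_{k+1}=z_k+v_{w_{k+1}}$ and zero mean. We call it the **centered path** of $w$.

**Proposition 2.** *Suppose that the centered path of $w$ lies in a fixed bounded set, that all sums of consecutive $z_k$ have norm at most $\beta$, where $\beta\ge1$, and that $h\beta$ is small enough. Then the following hold, with constants independent of the length of $w$.*

1) *The word has a periodic trajectory $X_k=z_k+O(h\beta)$, which attracts all its trajectories. If $|x_0-X_0|\le2$, then $|x_k-X_k|\le C|x_0-X_0|$ for all $k$.*

2) *The equation $\pi_k=\nabla b(X_k)+DT(X_k)^*\pi_{k+1}$ has a unique periodic solution, and $\pi_k=O(\beta)$.*

3) *The remainder*
$$R_k(x):=b(x)-b(X_k)+\langle\pi_{k+1},T(x)-T(X_k)\rangle-\langle\pi_k,x-X_k\rangle\tag{6}$$
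*equals $(1+O(h))|x-X_k|^2$ on bounded sets. For all admissible $x$,*
$$R_k(x)\ge c|x-X_k|^2,\qquad|T(x)-T(X_k)-(x-X_k)|\le Ch|x-X_k|.\tag{7}$$

Both propositions are proved in Appendix A.

## III. The Optimal Solution for $N$ Sensors

In this section $p=\alpha$ is a fixed rational allocation, and constants may depend on it.

### A. On level words

For a word $w$ with allocation $\alpha$, let $V(w)$ be the mean of $|z_k|^2$ over its centered path. Equivalently, let $d_i(k)$ be the number of letters $i$ among the first $k$, minus $k\alpha_i$. Then $V(w)$ is the mean of $(d(k)-\bar d)^\top H(d(k)-\bar d)$, where $\bar d$ is the mean of $d(k)$ and

$$H_{ij}=\operatorname{tr}(\bar\Sigma^2S_i\bar\Sigma S_j)+\operatorname{tr}(\Lambda S_iWS_j).$$

**Definition 1.** A word with allocation $\alpha$ is a **level word** if it minimizes $V$ among all such words, of any length. The minimum is denoted by $\kappa$.

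The minimum exists, for the following reason. Every linear relation among the $v_i$ is a multiple of $\sum_i\alpha_iv_i=0$. So the $v_i$ generate a lattice $\Gamma$, and the word of any closed path has allocation $\alpha$. A closed path splits into *simple* ones, which repeat no point. On each of these,

$$\text{mean of }|z_k|^2=V+|\text{mean of }z_k|^2.\tag{8}$$

At least half the points of a simple closed path lie within $\sqrt{2V}$ of its mean. Since $\Gamma$ is discrete, a bound on $V$ therefore bounds the length of a simple word. Thus $\kappa$ is attained, and the simple level words can be found by a finite search.

Let $\mathcal G$ be the finite directed graph formed by the centered paths of the simple level words, with the edge $z\to z+v_i$ labeled $i$. It does not depend on $h$. Let $\mathcal O$ be its vertex set, and let $\mathcal Z=\mathcal O+\Gamma$.

**Lemma 1.** *There is $\delta_0\in(0,1]$ such that distinct points of $\mathcal Z$ are at distance at least $\sqrt{\delta_0}$, and the following hold.*

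1) *There is a bounded function $\psi$ on $\mathcal Z$ such that $|z|^2-\kappa+\psi(z+v_i)-\psi(z)$ is zero if $z\to z+v_i$ is an edge of $\mathcal G$, and is at least $\delta_0$ otherwise.*

2) *The closed walks on $\mathcal G$ are exactly the centered paths of the level words.*

3) *If $\delta^2\le\delta_0$, every path at distance at least $\delta$ from $\mathcal Z$ satisfies $\sum_{k<n}(|z_k|^2-\kappa-\delta^2)\ge-C$.*

*Proof.* Choose $\delta_0$ with the stated separation, and smaller than the gap between $\kappa$ and the other values of $V$ on simple words. Give a step from $z\in\mathcal Z$ the weight $|z|^2-\kappa$, reduced by $\delta_0$ if the step is not an edge of $\mathcal G$. By (8), a simple closed path in $\mathcal Z$ either is the centered path of a level word, or has mean $|z|^2$ at least $\kappa+\delta_0$. So all closed paths have nonnegative weight.

Given any finite path, discard the initial and final stretches on which $|z|^2\ge\kappa+1$. These have nonnegative weight. The remaining endpoints are bounded. Since each $-v_i$ is a sum of steps, boundedly many further steps close the path. Every path therefore has weight at least $-C$.

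Let $\psi(z)\in[-C,0]$ be the infimum of the weights of the paths starting at $z$, including the empty path. Then $\psi(z)$ is at most the weight of a step plus $\psi$ at its end. This gives the inequalities in item 1. Equality holds on the edges of $\mathcal G$, because each lies on a cycle of weight zero.

By item 1, a closed walk on $\mathcal G$ has mean $|z|^2$ equal to $\kappa$. By (8), which holds for every closed path, it is centered and its word is level. Conversely, splitting the centered path of a level word into simple cycles and using (8) shows that they all belong to $\mathcal G$.

For item 3, distance to $\mathcal Z$ is invariant under $\Gamma$. By (8), every simple closed path in the given coset of $\Gamma$ has mean $|z|^2$ at least $\kappa+\delta^2$. The same closing argument applies. ∎

A schedule **follows** $\mathcal G$ if it can be cut into pieces that label walks on $\mathcal G$, with the cuts forming a set of density zero. Such a schedule has allocation $\alpha$. We can now state the first main result.

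**Theorem 1.** *For every rational allocation $\alpha$ there are $h_\alpha,c_\alpha>0$ such that, if $h\le h_\alpha$ and $\operatorname{osc}(\nu+\nabla\eta(\alpha))\le c_\alpha h$, then:*

1) *The infimum of $J_\nu$ over all schedules equals its infimum over the level words.*

2) *Every schedule that minimizes $J_\nu$ follows $\mathcal G$.*

3) *If $\mathcal G$ is a disjoint union of cycles, the word of one of these cycles minimizes $J_\nu$ over all schedules.*

The choice $\nu=-\nabla\eta(\alpha)$ is always allowed, and gives these conclusions for P2. The choice $\nu=0$ is allowed when $\eta$ has a minimizer within $ch$ of $\alpha$. In that case the allocation of any optimal schedule is exactly $\alpha$, even if the minimizer of $\eta$ is not.

### B. On weakly coupled networks

A word is **balanced** if $\max_kd_i(k)-\min_kd_i(k)<1$ for each $i$; see [12]. For the uniform allocation, the balanced words are the round robins. Balanced words also exist when every $\alpha_i$ is a power of $1/2$.

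**Corollary 1.** *In (1), let each $(A_i,c_i)$ be observable, and suppose that some balanced word has allocation $\alpha$. For sufficiently small $|\epsilon|$, and for $h,\nu$ as in Theorem 1, a balanced word minimizes $J_\nu$ over all schedules.*

*Proof.* For $\epsilon=0$ the matrix $H$ is diagonal, so $V=\sum_iH_{ii}\operatorname{Var}(d_i)$. Let $r_i$ be the denominator of $\alpha_i$. The sequence $d_i$ visits the classes of $r_i^{-1}\mathbb Z$ modulo $\mathbb Z$ equally often. Moving each value to the representative nearest the mean shows that its variance is smallest exactly when it takes $r_i$ consecutive values. So the level words are the balanced words.

In a balanced word, the centered value of $d_i$ determines whether the next letter is $i$. Hence $\mathcal G$ is a disjoint union of cycles. For small $\epsilon$, continuity of $H$ and the finiteness established above show that every simple level word is also level for $\epsilon=0$. Item 3 of Theorem 1 applies. ∎

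If the symmetries of the network permute the subsystems transitively, then $\operatorname{osc}\nabla\eta=0$ at the uniform allocation. For weak coupling and small $h$, some round robin therefore minimizes $J$ over all schedules.

### C. Analysis and proof of Theorem 1

Closed walks on $\mathcal G$ have zero sum, and the components of $\mathcal G$ are strongly connected. So there is a function $\rho$ on $\mathcal O$ with $\rho(z')-\rho(z)=z$ on every edge $z\to z'$. Set $\rho=0$ on $\mathcal Z\setminus\mathcal O$.

It follows that Proposition 2 applies to all level words with $\beta=O(1)$. Let $\bar b=\kappa+O(h)$ be the infimum, over level words, of the mean of $b$ on the periodic trajectory. Choose $C_*\ge1$ so that $|X_k-z_k|\le C_*h$ for all level words and $|\mathcal L\rho|\le C_*$. Put

$$f(m)=\tfrac12(|m|-C_*h)_+^2,\qquad P(m)=(|m|-5C_*h)_+^2 .$$

For $z\in\mathcal Z$ and $|x-z|\le1$, define

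$$\varphi_z(x):=\inf\Big\{\sum_{k<n}\big[b(x_k)-\bar b-f(x_k-z_k)\big]+\psi(z_n)\Big\}.$$

The infimum is over the empty walk and all walks $z=z_0,\dots,z_n$ on $\mathcal G$. Here $x_k$ is the trajectory from $x_0=x$ with the same letters.

**Lemma 2.** $\psi(z)-C(|x-z|+h)\le\varphi_z(x)\le\psi(z)$.

*Proof.* The empty walk gives the upper bound. Close any other walk with at most $|\mathcal O|$ edges, and apply Proposition 2 to the resulting level word. By (6),

$$b(x_k)-b(X_k)=R_k(x_k)+\langle\pi_k,x_k-X_k\rangle-\langle\pi_{k+1},x_{k+1}-X_{k+1}\rangle .$$

Here $R_k(x_k)\ge f(x_k-z_k)$, and the other terms telescope to $O(|x-z|+h)$. The sum of $b(X_k)-\bar b$ over the closed walk is nonnegative. By Lemma 1, the added edges contribute $\psi(z_n)-\psi(z_0)+O(h)$ to it. This gives the lower bound. ∎

*Proof of Theorem 1.* We choose constants $\vartheta,\delta,n,\mu$ in this order, and then take $h$ small. We choose $c_\alpha$ so that $|\lambda|\le\mu/h$. Define

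$$\Phi_z(x)=\varphi_z(x)-\langle\lambda,z\rangle+\frac\vartheta hP\big(x-z+h\mathcal L\rho(z)\big),\qquad\Phi_\infty(x)=-\langle\lambda,x\rangle+\frac{\vartheta\delta^2}h .$$

Let $\Phi(x)$ be the minimum of $\Phi_\infty(x)$ and the $\Phi_z(x)$ with $|x-z|\le1$. For such $z$,

$$h(\Phi_z(x)-\Phi_\infty(x))=\vartheta(|x-z|^2-\delta^2)+O(\mu+h).$$

So, for small $\mu$ and $h$, a minimizing $z$ satisfies $|x-z|\le2\delta$. If instead $\Phi_\infty$ is minimal, then $\operatorname{dist}(x,\mathcal Z)\ge\delta/2$. Moreover $|\Phi-\Phi_\infty|\le C/h$.

Consider one step $x'=T(x)+v_i$, $z'=z+v_i$, with $x$ admissible and $|x-z|,|x'-z'|\le3\delta$. We claim that

$$b(x)-\bar b+\langle\lambda,v_i\rangle+\Phi_{z'}(x')-\Phi_z(x)\ge\begin{cases}0&\text{on edges of }\mathcal G,\\ \delta_0/2&\text{otherwise.}\end{cases}\tag{9}$$

The terms in $\lambda$ cancel. Let $m,m'$ be the two arguments of $P$.

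On an edge, the definition of $\varphi$ gives $b(x)-\bar b+\varphi_{z'}(x')-\varphi_z(x)\ge f(x-z)$. Also $m'-m=-h\mathcal L(x-z)+O(h^2)$. If $|x-z|\le3C_*h$, both values of $P$ vanish. Otherwise $|P(m')-P(m)|\le Ch|x-z|^2\le Chf(x-z)$. A small $\vartheta$ gives (9).

Off the edges, $|m'-m|\le Ch(1+|x|)$. By Lemma 2, the left side of (9) is at least

$$b(x)-\bar b+\psi(z')-\psi(z)-C\delta(1+|x|).$$

Outside a fixed ball this exceeds $\delta_0$, since $b$ grows quadratically. Inside the ball it is at least $\delta_0-C\delta$, by Lemma 1. This proves (9) for small $\delta$. We also require $6\delta<\sqrt{\delta_0}$.

Now consider a block $x_0,\dots,x_n$ of an admissible trajectory. Call it *regular* if its letters label a walk $z_0,\dots,z_n$ on $\mathcal G$ with all $|x_k-z_k|\le3\delta$. We show that

$$\sum_{k<n}\big[b(x_k)-\bar b+\langle\lambda,v_{u_{k+1}}\rangle\big]+\Phi(x_n)-\Phi(x_0)\ge\tfrac{\delta_0}2\,\mathbf 1\{\text{not regular}\}.\tag{10}$$

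Let $Q=\max_k|x_k|$. With $\Phi_\infty$ in place of $\Phi$, the left side is

$$\sum_{k<n}\big[b(x_k)-\bar b+\langle\lambda,x_k-T(x_k)\rangle\big]\ge\sum_{k<n}\big[b(x_k)-\bar b-C\mu(1+|x_k|)\big]\ge cQ^2-Cn.\tag{11}$$

There are three cases.

*Case 1: $Q>h^{-2/3}$.* Then (10) follows from (11) and $|\Phi-\Phi_\infty|\le C/h$.

*Case 2: $Q\le h^{-2/3}$ and $\Phi(x_n)=\Phi_{z_n}(x_n)$ for some $z_n\in\mathcal Z$.* Define $z_k=z_{k+1}-v_{u_{k+1}}$ backwards. Then $|x_k-z_k|\le2\delta+Cnh^{1/3}\le3\delta$. Sum (9) and use $\Phi(x_0)\le\Phi_{z_0}(x_0)$.

*Case 3: $\Phi(x_n)=\Phi_\infty(x_n)$.* It suffices to show that the middle expression in (11) is at least $1$. This is clear unless $Q$ is bounded in terms of $n$. In that event the path with the same letters and endpoint $x_n$ is within $O(h)$ of the block, and at distance at least $\delta/2$ from $\mathcal Z$. By Lemma 1, the expression is at least $n\delta^2/4-C-C_n(\mu+h)$. Take $n$ large, and then $\mu$ and $h$ small.

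For fixed $h$, the function $\Phi$ is bounded on admissible states. Summing (10) over consecutive blocks and using (5) proves item 1. For a minimizing schedule, the irregular blocks have density zero. The walks of adjacent regular blocks join, because $6\delta<\sqrt{\delta_0}$. This proves item 2. Item 3 follows from item 1, since every closed walk then repeats one of finitely many cycles. ∎

## IV. Two Sensors and Long Periods

A fixed allocation in Theorem 1 accounts for a range of prices of width proportional to $h$. To reach a nonvanishing fraction of networks, we must let the denominator grow as $h$ decreases. We do so for $N=2$.

We now write $\alpha$ for the frequency of sensor 1, $\eta(\alpha)$ for $\eta(\alpha,1-\alpha)$, and $\nu$ for the price vector $(\nu,0)$.

**Definition 2.** For $\alpha=a/r$ in lowest terms, the **Christoffel word** $w_\alpha$ gives slot $k$ to sensor 1 if $\lfloor k\alpha\rfloor>\lfloor(k-1)\alpha\rfloor$, and to sensor 2 otherwise. Its period is $\tau:=rh$.

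**Theorem 2.** *Let $N=2$, and let $\mathcal I\subset(0,1)$ be a compact interval. There are $\tau_*,c,C>0$ such that the following hold for all $h$ and all reduced fractions $\alpha=a/r\in\mathcal I$ with $rh\le\tau_*$.*

1) *The word $w_\alpha$ minimizes $J$ among all schedules in which sensor 1 has frequency $\alpha$.*

2) *There is a number $\nu_\alpha$, with $|\nu_\alpha+\eta'(\alpha)|\le Crh^2$, such that $w_\alpha$ minimizes $J_\nu$ over all schedules whenever $|\nu-\nu_\alpha|\le ch/r$.*

3) *In both problems, every minimizer can be cut into factors of $w_\alpha w_\alpha\cdots$ by a set of cuts of density zero.*

*The constants are uniform over compact sets of networks.*

**Corollary 2.** *Let $N=2$.*

1) *Suppose that $\eta$ has its minimum at $p^*\in\mathcal I$. There is $c>0$ such that $w_{a/r}$ minimizes $J$ over all schedules whenever $a/r\in\mathcal I$ is reduced, $r^2h\le c$ and $|rp^*-a|\le ch$.*

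2) *Consider a smooth family of networks satisfying Assumption 1, indexed by $\theta\in[0,1]$. Suppose that the minimizers of $\eta$ at $\theta=0$ and $\theta=1$ are distinct points of $(0,1)$. There is $c>0$ such that, for every small $h$, a Christoffel word minimizes $J$ over all schedules for a set of $\theta$ of measure at least $c$.*

The corollary is proved in Appendix B. The next example shows that the condition $rh\le\tau_*$ cannot be replaced by a condition on $h$ alone.

**Example 1.** Take $\epsilon=0$ and, for $i=1,2$,

$$A_i=\begin{pmatrix}0&\omega\\-\omega&-1\end{pmatrix},\qquad G_iG_i^\top=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad c_i=\begin{pmatrix}\sqrt2\\0\end{pmatrix}.$$

Fix $\omega$ large. For all large odd $r$, with $h=\pi/(\omega r)$ and $\alpha=(r+1)/(2r)$, some word of length $2r$ and frequency $\alpha$ has smaller cost than $w_\alpha$. The verification is in Appendix C.

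The rest of this section proves Theorem 2. Constants no longer depend on $\alpha\in\mathcal I$ or on $r$, and $\tau$ is taken small.

### A. On the Christoffel trajectory

Take $p=(\alpha,1-\alpha)$ and $\Delta=S_1-S_2$. Let $\sigma_k$ be $1$ if $u_k=1$ and $0$ otherwise, so that $v_{u_k}=(\sigma_k-\alpha)\Delta$. The number $q=|\Delta|^2$ is bounded above and below. We divide $b$ and the inner product by $q$, so that $|\Delta|=1$.

The centered path of $w_\alpha$ consists of the points $(j-\frac{r-1}2)\Delta/r$, $0\le j<r$. We call $j$ the *phase*. It moves by $j\mapsto j-a$ modulo $r$, visiting every residue once per period.

Proposition 2 applies with $\beta=r$. Index $X$, $\pi$ and $R$ by phase, and extend the first two to $j\in\mathbb Z$ by $X_{j+r}=X_j+\Delta$ and $\pi_{j+r}=\pi_j$. For $0\le j<r$,

$$X_{j-a}=T(X_j)-\alpha\Delta,\qquad\pi_j=\nabla b(X_j)+DT(X_j)^*\pi_{j-a}.\tag{12}$$

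The error $O(\tau)$ in Proposition 2 can be much larger than the spacing $1/r$. We therefore estimate the $r$-periodic differences $D_j:=X_{j+1}-X_j$ and $E_j:=\pi_{j+1}-\pi_j$ directly.

**Lemma 3.** *We have $D_j=\Delta/r+O(h)$ and $E_j=O(1)$. For $0\le j\le r-2$, we also have $E_j-E_{j-a}=2\Delta/r+O(h)$.*

*Proof.* For $0\le j\le r-2$, (12) gives $D_{j-a}=T(X_{j+1})-T(X_j)=D_j+O(h|D_j|)$. For $j=r-1$, it gives $D_{j-a}=T(X_0)+\Delta-T(X_{r-1})=D_j+O(h)$. Following the cycle of phases, any two of the $D_j$ differ by at most $C\tau\max_i|D_i|+Ch$. Their mean is $\Delta/r$. For small $\tau$ this gives $\max_i|D_i|\le C/r$, and then the first claim.

For $0\le j\le r-2$, we use (12) with $D^2b=2I+O(h)$, $D^2T=O(h^2)$ and $\pi=O(r)$ to obtain

$$E_j-E_{j-a}=2\Delta/r+O(h)+O(h|E_{j-a}|).$$

For $j=r-1$ this difference is $O(1)$, since $\pi_i-\pi_{i-a}=O(1)$ for all $i$. Thus any two of the $E_j$ differ by at most $C+C\tau\max_i|E_i|$. Their sum is zero, and the remaining claims follow. ∎

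Let $\bar b$ be the mean of $b(X_0),\dots,b(X_{r-1})$. Choose $r$-periodic numbers $\psi_j$ with $\psi_j-\psi_{j-a}=b(X_j)-\bar b$ for $0\le j<r$. Define

$$\varphi_j(x):=\psi_j+\langle\pi_j,x-X_j\rangle,\qquad g_j:=\langle\pi_j-\pi_{j-a},\Delta\rangle,\qquad\gamma_j:=\psi_{j+1}-\psi_j-\langle\pi_j,D_j\rangle .$$

Then

$$\varphi_{j+1}(x)-\varphi_j(x)=\gamma_j+\langle E_j,x-X_{j+1}\rangle.\tag{13}$$

Given any trajectory, a **phase sequence** is a sequence of integers with $j_{k+1}=j_k-a+r\sigma_{k+1}$. Any one of its terms may be chosen freely. Write

$$j_k=i_k+rl_k\quad(0\le i_k<r),\qquad m_k:=x_k-X_{j_k}.$$

By (12),

$$x_k-X_{i_k}=m_k+l_k\Delta,\qquad m_{k+1}=T(x_k)-T(X_{i_k})-l_k\Delta.\tag{14}$$

Substitution in (6) gives the exact identity

$$b(x_k)-\bar b+\varphi_{j_{k+1}}(x_{k+1})-\varphi_{j_k}(x_k)=R_{i_k}(x_k)+l_kg_{i_k}=:U_k.\tag{15}$$

The next lemma applies (15) to the Christoffel trajectory itself, with its phase deliberately shifted by one.

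**Lemma 4.** *Let $\bar\gamma:=-\frac1r\sum_{j=0}^{r-1}\langle\pi_j,D_j\rangle$. Then $\gamma_j=\bar\gamma+O(1/r)$. Moreover, for $0\le i<r$,*

$$\min\{1+g_i,\ 1-g_{r-1-i}\}\ge(1-C\tau)\frac{2i+1}r.\tag{16}$$

*In particular $|g_i|\le1$.*

*Proof.* Let $x_k$ be the periodic trajectory, and let $j_k$ be its phase minus one. The left side of (15) is then $\gamma_{j_k}-\gamma_{j_{k+1}}$, so the $U_k$ sum to zero over a period.

For the $r-1$ steps with $j_k\ge0$, we have $U_k=R_{j_k}(X_{j_k+1})=r^{-2}+O(h/r)$. Hence $\sum|U_k|=O(1/r)$ over a period. Since $\bar\gamma$ is the mean of the $\gamma_j$, the first claim follows.

For the step with $j_k=-1$, we have $U_k=R_{r-1}(X_0)-g_{r-1}$ and $X_0-X_{r-1}=D_{r-1}-\Delta$. Therefore

$$g_{r-1}=\frac{r-1}{r^2}+\Big(1-\frac1r\Big)^2+O(h)=1-\frac1r+O(h).$$

Using the phase plus one instead gives $g_0=-1+1/r+O(h)$. By Lemma 3, $g_{i+1}-g_i=2/r+O(h)$ for $0\le i\le r-2$. Summing from either end proves (16). ∎

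### B. Analysis and proof of Theorem 2

Consider a block $x_0,\dots,x_r$ of an admissible trajectory, with a phase sequence. Sums over $k$ run from $0$ to $r-1$. Put

$$m=m_r,\quad M=r|m|,\quad s=r\langle m,\Delta\rangle,\quad L=\sum_k|l_k|,\quad\varrho=\max_{k\le r}|m_k-m|.$$

By (7) and (14), $|m_{k+1}-m_k|\le Ch(|m_k|+|l_k|)$. So $\varrho\le Ch(M+r\varrho+L)$, and for small $\tau$,

$$\varrho\le C\tau\frac{M+L}r,\qquad|m_0|^2-|m_r|^2\le Ch\frac{(M+L)^2}r.\tag{17}$$

**Lemma 5.** *There is $c'>0$ such that, for all small $\tau$, the condition $|s|\le0.6+0.01M$ implies $\sum_kU_k\ge c'(M+L)^2/r$.*

*Proof.* We first treat large deviations. Since $r\ge2$, we have $|\langle m,\Delta\rangle|\le0.3+0.01|m|$. Hence $|m+l\Delta|^2\ge(|m|^2+l^2)/3$ for every integer $l$. Using (7), (17), $|g_i|\le1$ and $\sum_kl_k^2\ge L^2/r$, we obtain

$$\sum_kU_k\ge c\Big(\frac{M^2+L^2}{6r}-r\varrho^2\Big)-L\ge c\,\frac{(M+L)^2}{20r}-L .$$

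This proves the lemma when $M+L\ge Q_0r$, for a sufficiently large constant $Q_0$.

Assume now that $M+L<Q_0r$. Then $|m_k|\le Q_0+1$. By (7), there is a constant $Q_1$ such that $U_k\ge|m_k|^2+Q_0|l_k|$ whenever $|l_k|>Q_1$. Set $\hat l_k=0$ for these $k$, and $\hat l_k=l_k$ for the others. In the latter case $x_k$ is bounded, so Proposition 2 gives, for every $k$,

$$U_k\ge(1-Ch)|m_k+\hat l_k\Delta|^2+\hat l_kg_{i_k}+Q_0|l_k-\hat l_k|.$$

Let $L_\pm=\sum_k(\hat l_k)_\pm$ and $L_0=L-L_+-L_-$. Note that $Q_0L_0\ge L_0^2/r$. By (17), dropping the factor $1-Ch$ and replacing $m_k$ by $m$ changes the sum by at most $C\tau(M+L)^2/r$. Thus

$$r\sum_kU_k\ge M^2+2s(L_+-L_-)+r\sum_k\big(\hat l_k^{\,2}+\hat l_kg_{i_k}\big)+L_0^2-C\tau(M+L)^2 .\tag{18}$$

For an integer $l>0$, (16) gives

$$r(l^2+lg_i)=rl(l-1)+rl(1+g_i)\ge(1-C\tau)\sum_{t=0}^{l-1}\big(2(i+rt)+1\big).$$

The $i_k$ are distinct. So the positive $\hat l_k$ produce $L_+$ distinct positive odd numbers, whose sum is at least $L_+^2$. The negative $\hat l_k$ are treated in the same way, with $r-1-i$ in place of $i$. The third term in (18) is therefore at least $(1-C\tau)(L_+^2+L_-^2)$.

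Let $\ell=L_-$ if $s\ge0$, and $\ell=L_+$ otherwise. Then $2s(L_+-L_-)\ge-2|s|\ell$. If $\ell\ge1$, we combine $|s|\le M$ and $|s|\le0.6\ell+0.01M$ with weights $2/3$ and $1/3$, to get $|s|\le0.67M+0.2\ell$. Hence

$$M^2-2|s|\ell+\ell^2\ge M^2-1.34M\ell+0.6\ell^2\ge(M^2+\ell^2)/10 .$$

The final bound is trivial if $\ell=0$. The right side of (18) is thus at least

$$\tfrac1{10}(M^2+L_+^2+L_-^2+L_0^2)-C\tau(M+L)^2\ge\big(\tfrac1{40}-C\tau\big)(M+L)^2.\qquad∎$$

*Proof of Theorem 2.* Let $\lambda_0:=\langle\lambda,\Delta\rangle/r$. By (4), $\lambda_0=(\nu+\eta'(\alpha))/(qrh^2)$. Along any phase sequence, $\langle\lambda,v_{u_{k+1}}\rangle=\lambda_0(j_{k+1}-j_k)$.

Let $K=\vartheta/h$, where $\vartheta\le1$ is small enough that (17) gives $K(|m_0|^2-|m_r|^2)\le c'(M+L)^2/(2r)$. Define

$$\nu_\alpha:=-\eta'(\alpha)+qrh^2\bar\gamma.\tag{19}$$

Since $\pi_j=O(r)$ and $D_j=O(1/r)$, we have $|\nu_\alpha+\eta'(\alpha)|\le Crh^2$. Suppose that $|\nu-\nu_\alpha|\le q\vartheta h/(10r)$, that is, $|\lambda_0-\bar\gamma|\le K/(10r^2)$. Put

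$$\Phi_j(x):=\varphi_j(x)-\lambda_0j+K|x-X_j|^2,\qquad\Phi(x):=\min_{j\in\mathbb Z}\Phi_j(x).$$

The minimum exists because $\Phi_j$ grows quadratically in $j$. For fixed $h$, it is bounded on admissible states.

Given a block, let $j=j_r$ attain the minimum at $x_r$. This fixes the phase sequence. By (13),

$$0\le\Phi_{j+1}(x_r)-\Phi_j(x_r)=\gamma_j-\lambda_0+\langle E_j,m-D_j\rangle+K\big(|D_j|^2-2\langle m,D_j\rangle\big).$$

Multiply by $r^2/K$ and use Lemmas 3 and 4. Since $r/K=\tau/\vartheta$, we get $2s\le1.1+C(\tau/\vartheta)(1+M)$. Comparison with $\Phi_{j-1}$ gives the same bound for $-2s$. For small $\tau_*$, Lemma 5 therefore applies.

Sum (15) over the block, and use $\Phi(x_r)=\Phi_{j_r}(x_r)$ and $\Phi(x_0)\le\Phi_{j_0}(x_0)$. We obtain

$$\sum_k\big[b(x_k)-\bar b+\langle\lambda,v_{u_{k+1}}\rangle\big]+\Phi(x_r)-\Phi(x_0)\ge\sum_kU_k+K(|m_r|^2-|m_0|^2)\ge\frac{c'(M+L)^2}{2r}.$$

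Summing over consecutive blocks and using (5) gives $J_\nu(u)\ge J_\nu(w_\alpha)$. This proves item 2, and hence item 1.

If equality holds, then $M+L<1/10$ for all blocks outside a set of density zero. In such a block $L=0$, so $j_0,\dots,j_{r-1}$ lie in $\{0,\dots,r-1\}$. Also $|m_r|<0.1/r$ and $|m_0|<0.2/r$. By Lemma 3, distinct $X_j$ are at least $0.5/r$ apart. The phase sequences of two adjacent such blocks therefore agree at their common endpoint. A phase sequence that stays in $\{0,\dots,r-1\}$ forces the letters of $w_\alpha$. This proves item 3. ∎

## V. Conclusions

The order of the samples disappears from the high-rate limit, but exact statements about it hold at positive slot lengths. For $N$ sensors, a fixed rational allocation and small $h$, optimal schedules follow the level words of the form (3). For two sensors with frequencies bounded away from $0$ and $1$, the Christoffel word is optimal whenever its period is short on the time scale of the network, however many slots that period contains.

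Some questions remain. We have not computed the thresholds $h_\alpha$ and $\tau_*$. When the cycles of $\mathcal G$ intersect, Theorem 1 does not single out a walk. For $N\ge3$, we do not have a threshold that is uniform in the denominator.

## Appendix A

*Proof of Proposition 1.* Since $W>0$, between samples we have $\frac d{dt}\operatorname{tr}Y\le C\operatorname{tr}Y-c(\operatorname{tr}Y)^2$. The jumps of $\operatorname{tr}Y$ are at most $Ch$. So there is a constant $C_0>2\operatorname{tr}\bar Y$ such that every trajectory eventually satisfies $\operatorname{tr}Y\le C_0$. Call $x$ admissible if $\bar Y+h(x+S/2)$ is positive definite with trace at most $C_0$.

During a slot that starts in state $x$, the matrix $Z(t)=(Y(kh+th)-\bar Y)/h$, $0\le t\le1$, solves

$$Z'=-S-h\mathcal LZ-h^2ZWZ,\qquad Z(0)=x+S/2.\tag{20}$$

Define

$$T(x):=Z(1)+S/2,\qquad b(x):=h^{-2}\int_0^1B(hZ(t))\,dt-\frac{|S|^2}{12}.$$

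The recursion for $x_k$ follows by adding the next sample. Since $Y$ is bounded, $\int_0^{nh}F(Y)\,dt=h\sum_{k\le n}S_{u_k}+O(1)$. Integrating (2) now gives (5).

For admissible $x$ we have $h|Z|\le C$ throughout the slot. By (20) and Gronwall's inequality,

$$Z(t)=x+(\tfrac12-t)S+O(h(1+|x|)).$$

Substituting this into (20) gives the expansion of $T$. The lower bound on $b$ follows from $B(Z)\ge\operatorname{tr}(\Lambda ZWZ)\ge c|Z|^2$.

Finally, $T$ and $b$ are smooth in $x$, in $h$ and in the data, including at $h=0$. There $b(x)=\int_0^1|x+(\frac12-t)S|^2dt-|S|^2/12=|x|^2$. This proves item 3. ∎

*Proof of Proposition 2.* The operator $-\mathcal L$ is Hurwitz. In a Lyapunov norm, $DT$ therefore has norm at most $1-ch$ on any fixed ball, for small $h$. This has the following consequence.

(S) *If a periodic sequence in a fixed bounded set satisfies the recursion of a word up to errors of size $h\varepsilon$, with $\varepsilon$ small, then the word has a periodic trajectory within $C\varepsilon$ of that sequence.*

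Indeed, the recursion preserves a tube of that radius about the sequence, and the period map is a contraction on it.

Let $\rho_k=\sum_{0\le j<k}z_j$, which is periodic and has norm at most $\beta$. The sequence $z_k-h\mathcal L\rho_k$ satisfies the recursion up to $O(h^2\beta)$. So (S) gives $X_k$, and contraction gives the bound on $|x_k-X_k|$.

For global attraction, let $\Sigma_*(t)$ be the corresponding periodic covariance, and choose $\gamma>0$ with $\gamma\Sigma_*\le W$. Consider $(1+\chi e^{-\gamma t})\Sigma_*(t)$. For $\chi>0$ it is a supersolution of $\dot\Sigma=A\Sigma+\Sigma A^\top+W$ and of the update $\Sigma\mapsto(\Sigma^{-1}+hS_i)^{-1}$. For $-1<\chi<0$ it is a subsolution of both. The flow and the update preserve order. Every solution with $\Sigma(0)>0$ is thus trapped between two such functions.

For item 2, the sequence $\tilde\pi_k=\pi_k+2\rho_k$ must solve $\tilde\pi_k=DT(X_k)^*\tilde\pi_{k+1}+O(h\beta)$. By contraction in the dual norm, the periodic solution exists, is unique, and is $O(\beta)$.

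For item 3, $R_k$ and its gradient vanish at $X_k$. On bounded sets its Hessian is $2I+O(h)+O(h^2\beta)=2I+O(h)$. The second bound in (7) follows from $DT=I+O(h)$ on bounded sets, and from $T(x)-x=O(h|x|)$ for large admissible $x$. Since $h\pi_k$ and $\pi_{k+1}-\pi_k$ are bounded, it gives $R_k(x)\ge c|x|^2-C(1+|x|)$. This proves the first bound in (7) for large $x$, and the Hessian estimate covers the remaining $x$. ∎

## Appendix B

*Proof of Corollary 2.* For item 1, Theorem 2 gives $|\nu_\alpha|\le C|\alpha-p^*|+Crh^2\le Cch/r$. For small $c$, we have $rh\le\tau_*$ and the price $\nu=0$ is allowed.

For item 2, take a nondegenerate closed interval $\mathcal I$ strictly between the two minimizers. Let $\alpha=a/r\in\mathcal I$ with $r\le\tau_*/h$. By strict convexity, the values of $\eta'(\alpha)$ at $\theta=0$ and $\theta=1$ have opposite signs and are bounded away from zero. The function $\nu_\alpha(\theta)$ is smooth, by the implicit function theorem, and differs from $-\eta'(\alpha)$ by $O(h)$. So it vanishes at some $\theta_\alpha$.

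We claim that $|\partial_\theta\nu_\alpha|\le C$. Undo the normalization by $q$ and regard $\pi_j$ as a linear functional. Then (19) reads

$$\nu_\alpha=-\eta'(\alpha)-h^2\sum_{j=0}^{r-1}\pi_j(D_j).$$

The deviation $\varepsilon_k=X_k-z_k$ satisfies $\varepsilon_{k+1}=\varepsilon_k+(T-\mathrm{id})(z_k+\varepsilon_k)$. Hence $\partial_\theta\varepsilon_{k+1}=DT(X_k)\,\partial_\theta\varepsilon_k+O(h)$, and contraction gives $\partial_\theta X_k=O(1)$. Differentiating the equation for $\pi$ produces a forcing term $O(1)$, so $\partial_\theta\pi_j=O(1/h)$. The derivative of $h^2\sum_j\pi_j(D_j)$ is therefore $O(h+r^2h^2)$, which proves the claim.

By Theorem 2, $w_\alpha$ minimizes $J$ on an interval of length at least $ch/r\ge ch^2/\tau_*$ containing $\theta_\alpha$. By item 3 of that theorem, the intervals for distinct $\alpha$ are disjoint. The number of reduced fractions in $\mathcal I$ with denominator at most $Q$ is asymptotic to $3|\mathcal I|Q^2/\pi^2$. Taking $Q=\tau_*/h$, the total length is at least $c\tau_*$. ∎

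## Appendix C

We verify Example 1, expanding about $p=(\frac12,\frac12)$. Direct substitution gives $\bar Y=I$, $\bar A+\bar A^\top=2I$ and $\Lambda=I/2$. So the norm (3) does not depend on $\omega$. On block diagonal symmetric matrices, $\mathcal L$ is diagonalizable with eigenvalues $2$ and $2\pm2\mathrm i\omega$, and its eigenspaces do not depend on $\omega$. The matrix $\Delta=S_1-S_2$ has nonzero components in the last two eigenspaces.

For odd $n$, let $w^{(n)}=1212\cdots1$ have length $n$. The word $w_\alpha$ is a shift of $w^{(r)}$. Consider the words $w^{(n)}w^{(2r-n)}$, which all have frequency $\alpha$. Fix $\omega$, and let $r\to\infty$ with $nh\to t_1$.

Let $s_k=1$ for sensor 1 and $s_k=-1$ for sensor 2. Let $\tilde x_k$ be the periodic solution of $\tilde x_{k+1}=(I-h\mathcal L)\tilde x_k+s_{k+1}\Delta/2$. Writing $\tilde x_k=s_k\Delta/4+m_k$, we get

$$m_{k+1}=(I-h\mathcal L)m_k+(s_k+s_{k+1})\Delta/4-hs_k\mathcal L\Delta/4 .$$

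The partial sums of $s_k$ over a period are bounded. By summation by parts, the last term contributes only $O(h)$ to $m_k$. Thus $m_k$ is bounded and, away from the two jumps, converges to the $2\pi/\omega$-periodic solution of $\dot m=-\mathcal Lm$ with jumps $\Delta/2$ at times $0$ and $t_1$.

By (S), the word has a periodic trajectory within $O(h)$ of $\tilde x_k$, and it is attracting as in Appendix A. The alternating cross term $s_k\langle\Delta,m_k\rangle$ has vanishing mean. By Parseval's identity, the mean of $b$ tends to

$$\frac{|\Delta|^2}{16}+\Big(\frac\omega{4\pi}\Big)^2\sum_{j\in\mathbb Z}\big|1+e^{-\mathrm ij\omega t_1}\big|^2\,\big|(\mathrm ij\omega+\mathcal L)^{-1}\Delta\big|^2 .$$

The term $j=0$ does not depend on $t_1$. For $j\ne0,\pm2$ the resolvent is $O(1/(|j|\omega))$, so these terms contribute $O(1)$ in total, uniformly in $\omega$.

For the Christoffel word, $n=r$ and $\omega t_1=\pi$, and the terms $j=\pm2$ contribute at least $c\omega^2$. For $n=r/2+O(1)$ we have $\omega t_1=\pi/2$, and these terms vanish. By (5), for large $\omega$ and all large odd $r$, the second word has strictly smaller cost. ∎
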